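\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,geometry,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\allowdisplaybreaks

\begin{document}

\title{Detection limits for proficiency testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{ultrastructural model, comparative calibration, minimax lower bound, hypothesis testing, positive slopes}

\begin{abstract}
A proficiency test compares $p$ laboratories that measure one item at $m$ levels. For the normal ultrastructural model with known variances, Aoki et al.\ (2020) obtained a Wald test of equivalence with $2(p-1)$ degrees of freedom. In this paper we find, up to constant factors, the smallest squared disagreement that any test can detect uniformly. The result holds for all $m\ge2$, $p\ge3$ and numbers of replicas, provided that the laboratory means have comparable precisions and that the ratio of item variance to error variance is comparable across levels. The order $\sqrt p$ suggested by the degrees of freedom is the limit when the pooled laboratories have a guaranteed signal-to-noise ratio $\kappa\ge1$ per level. When $\kappa\le m^{-1/2}$, the limit is $\sqrt p+\sqrt m\,p^{1/4}$ for positive slopes within a fixed ratio $L\ge2$, and $\sqrt{mp}$ for unrestricted slopes. For slopes that are only known to be positive, it is $\sqrt p\,(m\log m)^{1/3}$ if $m\le p^{3/4}\sqrt{\log p}$, and $\sqrt m\,p^{3/8}(\log p)^{1/4}$ otherwise. One formula covers the intermediate cases, and one test attains it for all these classes of slopes. For equally precise laboratories, we also show that statistics of bounded degree in the residuals gain nothing in order from positivity alone.
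\end{abstract}

\maketitle

\section{Introduction}

In a proficiency testing (PT) program, one item circulates among several laboratories, and the provider has to decide whether their measurements agree with those of a reference laboratory. The value of a favourable decision depends on how large a disagreement could have gone unnoticed. Here we determine the best guarantee of this kind that a test can give.

We work with the model of \cite{aoki}, which is related to the comparative calibration model of \cite{barnett}. Replica $k$ of laboratory $i$ at level $j$ is
\begin{equation}\label{mod}
Y_{ijk}=\alpha_i+\beta_ix_j+e_{ijk},\qquad i=1,\dots,p,\quad j=1,\dots,m,\quad k=1,\dots,n_i,
\end{equation}
where the variables $x_j\sim N(\mu_{x_j},\sigma^2_{x_j})$ and $e_{ijk}\sim N(0,\sigma^2_{ij})$ are independent and unobserved. The variances are known, the reference laboratory has $\alpha_1=0$ and $\beta_1=1$, and $\theta=(\mu,\alpha,\beta)$ is otherwise unknown. The hypothesis of equivalence is
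\[
H_0:\ \alpha_2=\dots=\alpha_p=0,\qquad \beta_2=\dots=\beta_p=1 .
\]
For fixed $m$ and $p$ and many replicas, \cite{aoki} derived a Wald test of $H_0$ with $2(p-1)$ degrees of freedom. This is the number one would have if the $x_j$ were known, and a chi-squared test with that many degrees of freedom detects a noncentrality of order $\sqrt p$. It is natural to ask how far this performance can be extended to other designs, by the Wald test or by any other.

Throughout, $m\ge2$, $p\ge3$, and there are known numbers $s_j>0$, $\tau\ge0$ and $K\ge1$ such that
\begin{equation}\label{A}
s_j^2\le\frac{\sigma^2_{ij}}{n_i}\le Ks_j^2,\qquad \tau^2s_j^2\le\sigma^2_{x_j}\le K\tau^2s_j^2\qquad\text{for all } i,j .
\end{equation}
The scales $s_j$ may vary arbitrarily with the level. Writing $y_{ij}=\alpha_i+\beta_ix_j$ and $\bar y_j=p^{-1}\sum_iy_{ij}$, we measure the disagreement among the laboratories and the spread of the levels by
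\[
\Delta^2(\theta)=\E_\theta\sum_{i,j}\frac{(y_{ij}-\bar y_j)^2}{s_j^2},\qquad
S(\mu)=\frac pm\min_{a\in\mathbb R}\sum_j\frac{(\mu_{x_j}-a)^2}{s_j^2}.
\]
The provider may know that $S(\mu)\ge\Lambda$, where $\Lambda=0$ leaves the means unrestricted. The number
\[
\kappa=p\tau^2+\Lambda
\]
is then the guaranteed signal-to-noise ratio per level of the pooled laboratories under $H_0$. The provider may also know that $\beta$ lies in a class $\B$. We consider the class $\B_\pm$ of all slopes and, for $2\le L\le\infty$, the class $\B_L$ of positive slopes with $\max_i\beta_i\le L\min_i\beta_i$. In particular, $\B_\infty$ only says that every instrument responds in the right direction. The minimax risk is
\[
\mathcal R(D)=\inf_\phi\Big\{\sup_{\theta\in H_0}\E_\theta\phi+\sup_{\beta\in\B,\ \Delta^2(\theta)\ge D}\E_\theta(1-\phi)\Big\},
\]
where $\phi$ ranges over randomized tests and both suprema are restricted to $S(\mu)\ge\Lambda$.

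Our first goal is a lower bound for this risk. Put $m_*=p^{3/4}\sqrt{\log p}$ and
\[
\psi_+=\begin{cases}\sqrt p\,(m\log m)^{1/3},& m\le m_*,\\ \sqrt{mm_*}=\sqrt m\,p^{3/8}(\log p)^{1/4},& m>m_*,\end{cases}
\]
and, with $1/0=\infty$,
\begin{equation}\label{rate}
\Psi=\begin{cases}
\min\big\{(1+1/\kappa)\sqrt p,\ \ \sqrt p+\sqrt{mL}\,p^{1/4},\ \ \psi_+\big\},&\B=\B_L,\\[2pt]
\min\big\{(1+1/\kappa)\sqrt p,\ \ \sqrt{mp}\big\},&\B=\B_\pm .
\end{cases}
\end{equation}
We prove that $\mathcal R(c\Psi)\ge1-\eps$. Our second goal is to show that this bound cannot be raised, by constructing a test that gives $\mathcal R(C\Psi)\le\eps$. The constants depend only on $\eps$ and $K$. Hence \eqref{rate} is the detection limit, logarithms included, for every design satisfying \eqref{A}.

Testing the equality of the slopes in \eqref{mod} is a problem of non-additivity in a two-way table. It goes back to \cite{tukey} and to the bundle of straight lines of \cite{mandel}, whose exact tests were generalized by \cite{milliken}. We are not aware of an earlier minimax rate for this problem in which both dimensions vary. With two laboratories, it is a normal instrumental variables problem with known covariance and $m-1$ instruments. There, a signal of larger order than $\sqrt m$ is needed for consistent testing, see \cite{andrews} and \cite{mikusheva}. The order $\sqrt{mp}$ is familiar from the detection of an unstructured rank-one signal (\cite{onatski}).

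The main new part of \eqref{rate} is the rate $\psi_+$ and the transition to it as $L$ grows. The closest results concern sparse signals, see \cite{berthet}, \cite{cai}, \cite{verzelen} and the sharp nonasymptotic rates for submatrices of \cite{knight}. In those works sparsity is assumed. Here it is not, and the null hypothesis itself contains an unknown rank-one signal. Positivity was studied by \cite{montanari}, who showed that it lowers the worst-case threshold of the constrained principal component estimator by a factor $\sqrt2$, the worst vectors being sparse. In our problem it changes the exponent. For example, if $m=p$ and $\kappa\le m^{-1/2}$, it lowers the limit from $p$ to $p^{7/8}(\log p)^{1/4}$.

The following heuristic explains the exponent. Suppose that $k$ laboratories carry a disagreement $\Delta^2$. Positive slopes cannot cancel, so the average of all laboratories contains a signal of energy at least of order $\Delta^2k/p$. For large $m$, regression on this average succeeds once $\Delta^4$ exceeds $mp^{3/2}/k$. A search over groups of $k$ laboratories succeeds once $\Delta^4$ exceeds $mk\log p$. The two requirements meet at $k=p^{3/4}/\sqrt{\log p}$.

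Section 2 puts the model in matrix form. Section 3 constructs the least favourable laboratories and proves the lower bound. The matching test is given in Section 4. In Section 5 we show that statistics of bounded degree cannot reach $\psi_+$ in general. Section 6 applies the results to particular designs, and Section 7 discusses their scope. Some computations are left to the Appendix.

\section{The model}

We write $|\cdot|$ for the Euclidean norm of a vector or matrix, $\langle\cdot,\cdot\rangle$ for the corresponding inner product and $|\cdot|_1$ for the $\ell_1$ norm. A number $\eps\in(0,1)$ is fixed. Unless stated otherwise, the letters $c$ and $C$ denote positive constants that depend only on $\eps$ and $K$. Those without a subscript may change from line to line.

The cell means $\bar Y_{ij}$ are sufficient. We call the design \emph{balanced} if $\sigma^2_{ij}/n_i=s_j^2$ for all $i,j$. It is enough to bound $\mathcal R$ for balanced designs. Indeed, the cell means of a design satisfying \eqref{A} can be simulated from those of the balanced design by adding independent normal errors, so lower bounds carry over. In the other direction, adding errors to the actual cell means produces the balanced design with variances $Ks_j^2$. This divides $\Delta^2$, $\tau^2$ and $\Lambda$ by $K$ and multiplies $\Psi$ by at most $K$, so upper bounds carry over too.

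From now on the design is balanced. Let $X_{ij}=\bar Y_{ij}/s_j$, $g_j=1/s_j$, $\xi_j=x_j/s_j$ and $\nu_j=\mu_{x_j}/s_j$. Then
\[
X=\alpha g^T+\beta\xi^T+Z,\qquad \xi_j\sim N(\nu_j,\tau_j^2),\qquad \tau^2\le\tau_j^2\le K\tau^2,
\]
where $Z$ has independent standard normal entries. Let $\Pi=I_p-\one\one^T/p$ and $d=m-1$, and let $V$ be an $m\times d$ matrix whose columns are an orthonormal basis of $g^\perp$. We have
\[
\Delta^2(\theta)=\E_\theta|\Pi(\alpha g^T+\beta\xi^T)|^2,\qquad S(\mu)=\frac pm|V^T\nu|^2 .
\]
The matrix $X$ is equivalent to the \emph{consensus} $T=X^T\one/\sqrt p$ together with the \emph{residuals} $R=\Pi X$. Their errors $Z^T\one/\sqrt p$ and $\Pi Z$ are independent. We will need two elementary lemmas.

\begin{lemma}\label{gauss}
(a) If $G$ is a normal vector, with any mean and covariance, then
\[
\PP\big[|G|^2<(\eps^2/e)\,\E|G|^2\big]\le\eps .
\]
(b) The level $\eps$ chi-squared test with $q\ge1$ degrees of freedom has power at least $1-\eps$ when the noncentrality is at least $C\sqrt q$.
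\end{lemma}
\begin{proof} See Appendix A.1.\end{proof}

\begin{lemma}\label{psi}
(a) We have $\sqrt p\le\psi_+\le\sqrt{mp}$. If $m\le m_*$, then $m\le2\psi_+$.

(b) If $0<t\le\psi_+$ and $y=t^2/(m\sqrt p)$, then
\[
\frac{yt}{p}\min\Big(1,\frac tm\Big)\le4\log\Big(1+y\min\Big(1,\frac mt\Big)\Big).
\]
\end{lemma}
\begin{proof} See Appendix A.2.\end{proof}

\section{Minimax theory}

In this section we construct priors on the two hypotheses under which the consensus has exactly the same distribution. We then bound the information left in the residuals by a truncated second moment, a method used for submatrices by \cite{butucea}.

Let $l$ be an integer with $2\le l\le\max(2,\sqrt p)$, and let $k=\lfloor(p-1)/l\rfloor$. Then
\begin{equation}\label{kl}
p/3\le kl\le p,\qquad k\ge\sqrt p/6 .
\end{equation}
Fix disjoint groups $I_1,\dots,I_k\subset\{2,\dots,p\}$ of size $l$. Choose $i_a$ uniformly in $I_a$, independently for each $a$, and put
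\[
w=\sum_{a=1}^k\big(\one_{\{i_a\}}-l^{-1}\one_{I_a}\big).
\]
Thus $w_1=0$, $w\perp\one$ and $|w|^2=k(1-1/l)\ge k/2$.

Let $\eta>0$, and let $v>0$ satisfy $v\ge2Kp\tau^2$. Under both priors, $\alpha=0$ and the $\nu_j$ are independent $N(0,v/p-\tau_j^2)$, independent of $w$. Under $\pi_0$ we take $\beta=\one$, and under $\pi_1$ we take $\beta=\one+\eta w$. So one laboratory in each group has too large a slope, and the others compensate. We denote by $\PP_0$ and $\PP_1$ the resulting distributions of $X$, and we set
\[
D=\frac{mkv\eta^2}{p},\qquad \rho=\frac v{1+v}.
\]

\begin{lemma}\label{support}
There are constants $C_1\ge2K$ and $c_1$ with the following property. If $v\ge C_1\kappa$, then
\[
\pi_0[S(\mu)\ge\Lambda]\ge1-\eps,\qquad \pi_1[S(\mu)\ge\Lambda,\ \Delta^2(\theta)\ge c_1D]\ge1-\eps .
\]
Moreover, if $\eta\le l/4$, then $\beta\in\B_l$.
\end{lemma}

\begin{proof}
Each $\nu_j$ has variance at least $v/(2p)$, so $\E|V^T\nu|^2\ge mv/(4p)$. By Lemma \ref{gauss}(a), with probability at least $1-\eps$ we have $|V^T\nu|^2\ge2c_1mv/p$, where $c_1=\eps^2/(8e)$. On this event $S(\mu)\ge2c_1v\ge\Lambda$ if $C_1$ is large, and under $\pi_1$ we have $\Delta^2(\theta)\ge\eta^2|w|^2|\nu|^2\ge c_1D$. If $\eta\le l/4$, all slopes lie in $[3/4,(l+3)/4]$, and $(l+3)/3\le l$.
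\end{proof}

Under both priors $\xi=\sqrt{v/p}\,\zeta$ with $\zeta\sim N_m(0,I)$. Since the slopes average to one, in both cases
\[
T=\sqrt v\,\zeta+Z^T\one/\sqrt p .
\]
The residuals are $R=\Pi Z$ under $\PP_0$ and $R=H+\Pi Z$ under $\PP_1$, where $H=\eta\sqrt{v/p}\,w\zeta^T$.

Let $(w,\zeta)$ and $(w',\zeta')$ be conditionally independent copies given $T$, with corresponding matrices $H$ and $H'$. The pairs $(\zeta_j,\zeta_j')$ are independent standard bivariate normal vectors with correlation $\rho$, and they are independent of $(w,w')$. Furthermore,
\begin{equation}\label{overlap}
\langle H,H'\rangle=z\langle\zeta,\zeta'\rangle,\qquad z=\frac{DU}{mk},\qquad U=\langle w,w'\rangle\sim\mathrm{Bin}(k,1/l)-k/l .
\end{equation}

\begin{lemma}\label{tv}
There is $\delta\in(0,1)$, depending only on $\eps$, such that the total variation distance between $\PP_0$ and $\PP_1$ is at most $\eps$ whenever
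\begin{equation}\label{C1}
\rho D\le\delta\sqrt p
\end{equation}
and
\begin{equation}\label{C2}
\frac Dk\min\Big(1,\frac Dm\Big)\le\delta\log\Big(1+l\min\Big(1,\frac mD\Big)\Big).
\end{equation}
\end{lemma}

\begin{proof}
The likelihood ratio $\mathcal L=d\PP_1/d\PP_0$ is the integral of $\exp(\langle H,R\rangle-|H|^2/2)$ with respect to the distribution of $(w,\zeta)$ given $T$. For $A\ge1$, let $\tilde{\mathcal L}\le\mathcal L$ be the same integral restricted to $|\zeta|^2\le Am$. Markov's inequality gives $\E_0\tilde{\mathcal L}\ge1-1/A$. Hence the total variation distance is
\begin{equation}\label{tvb}
\E_0(1-\mathcal L)_+\le\E_0|1-\tilde{\mathcal L}|\le\big(\E_0\tilde{\mathcal L}^2-1+2/A\big)^{1/2}.
\end{equation}
Integrating over $R$, we obtain
\[
\E_0\tilde{\mathcal L}^2=\E\big[e^{z\langle\zeta,\zeta'\rangle};\ |\zeta|^2\le Am,\ |\zeta'|^2\le Am\big].
\]

We first condition on $z$. If $|z|\le1/4$, then
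\[
\E\big[e^{z\langle\zeta,\zeta'\rangle}\mid z\big]=\big[(1-(1+\rho)z)(1+(1-\rho)z)\big]^{-m/2}\le e^{m\rho z+2mz^2},
\]
because $-\log(1-x)\le x+x^2$ for $|x|\le1/2$. If $|z|>1/4$, the restricted integrand is at most $e^{Am|z|}\le e^{m\rho z+2Am|z|}$. Put $\omega(z)=\min(z^2,|z|)$. In both cases the conditional expectation of the restricted integrand is at most $\exp(m\rho z+8Am\,\omega(z))$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
\big(\E_0\tilde{\mathcal L}^2\big)^2\le\E e^{2m\rho z}\ \E e^{16Am\,\omega(z)} .
\end{equation}

Let $q=k/l$ and $s=2\rho D/k$. By \eqref{kl} and \eqref{C1}, we have $s\le12\delta$ and $qs^2\le12\delta^2$. For $\delta\le1/12$, the first factor in \eqref{cs} is therefore
\[
\E e^{sU}\le\exp\{q(e^s-1-s)\}\le e^{12\delta^2}.
\]

For the second factor, let $B(u)=u\log(1+u/q)$. We claim that
\begin{equation}\label{claim}
\min\Big(\frac{D^2u^2}{mk^2},\frac{Du}k\Big)\le\delta B(u),\qquad 0\le u\le k .
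\end{equation}
With $u_0=k\min(1,m/D)$, condition \eqref{C2} reads $D^2u_0/(mk^2)\le\delta\log(1+u_0/q)$. By concavity of the logarithm, this remains true with any $u\in[0,u_0]$ in place of $u_0$, which gives \eqref{claim} for these $u$. If $u_0<u\le k$, then $D>m$, and \eqref{C2} gives $D/k\le\delta\log(1+u/q)$. This proves the claim. As $|U|\le k$, we conclude that $m\,\omega(z)\le\delta B(|U|)$.

The variable $U$ is a sum of independent centered terms bounded by one, with total variance at most $q$. Bennett's inequality (\cite{blm}, Chapter 2) gives
\[
\PP[|U|\ge u]\le2\exp\{u-(q+u)\log(1+u/q)\}\le2e^{-B(u)/2}.
\]
Since $B$ is continuous and increasing, $\PP[B(|U|)\ge x]\le2e^{-x/2}$. Hence $\E e^{aB(|U|)}\le1+8a$ for $0\le a\le1/4$. For $\delta\le1/(64A)$, inequality \eqref{cs} now yields
\[
\big(\E_0\tilde{\mathcal L}^2\big)^2\le e^{12\delta^2}(1+128A\delta).
\]
Taking $A$ large and then $\delta$ small in \eqref{tvb} completes the proof.
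\end{proof}

It remains to choose the size of the groups. They must be large enough for the slopes to stay positive, and small enough for \eqref{C2} to hold. This leads to the following theorem.

\begin{theorem}\label{lower}
Assume \eqref{A}, with $m\ge2$ and $p\ge3$. Let $\B=\B_\pm$ or $\B=\B_L$ with $2\le L\le\infty$. For every $\eps\in(0,1)$ there is $c=c(\eps,K)>0$ such that $\mathcal R(c\Psi)\ge1-\eps$.
\end{theorem}

\begin{proof}
We choose $l$, $D$ and $v$, which determine $\eta$. Suppose that $v\ge C_1\kappa$, that $\beta\in\B$ under $\pi_1$, and that \eqref{C1} and \eqref{C2} hold. By Lemma \ref{tv}, every test satisfies $\E_0\phi+\E_1(1-\phi)\ge1-\eps$. Removing the exceptional sets of Lemma \ref{support}, we get
\begin{equation}\label{concl}
\mathcal R(c_1D)\ge1-3\eps .
\end{equation}
When $l=2$, condition \eqref{C2} follows from
\begin{equation}\label{C2b}
D^2\le\delta mp/6,
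\end{equation}
because $k\ge p/6$ and $\log(1+2x)\ge x$ on $[0,1]$. Below, $c_2\le\delta$ is a sufficiently small constant.

\emph{First choice, for every class.} Take $l=2$ and $D=c_2\sqrt p$. Take $v$ so large that $v\ge C_1\kappa$ and $\eta\le1/2$. Then $\beta\in\B_2\subset\B$, and \eqref{C1} and \eqref{C2b} hold.

\emph{Second choice, for $\B_\pm$.} Let $t=\min\{\sqrt p/\kappa,\sqrt{mp}\}$ and $l=2$, and take
\begin{equation}\label{choice}
D=c_2t,\qquad v=\delta\sqrt p/D .
\end{equation}
Then \eqref{C1} holds because $\rho\le v$. Also $v\ge\delta\kappa/c_2\ge C_1\kappa$, and \eqref{C2b} holds.

\emph{Second choice, for $\B_L$.} Let
\[
t=\min\{\sqrt p/\kappa,\ \sqrt{mL}\,p^{1/4},\ \psi_+\},\qquad y=\frac{t^2}{m\sqrt p},\qquad l=\max(2,\lfloor y\rfloor).
\]
Since $t\le\sqrt{mp}$, we have $y\le\min(L,\sqrt p)$. So $l$ is admissible and $y/2\le l\le L$. We again use \eqref{choice}, which gives \eqref{C1} and $v\ge C_1\kappa$. By \eqref{kl},
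\[
\eta^2=\frac{Dp}{mkv}=\frac{c_2^2\,yp}{\delta k}\le\frac{6c_2^2l^2}{\delta}\le\frac{l^2}{16},
\]
and therefore $\beta\in\B_l\subset\B_L$. If $l=2$, then \eqref{C2b} holds. Otherwise $l\le y$, so $1/k\le3y/p$, and Lemma \ref{psi}(b) gives
\begin{align*}
\frac Dk\min\Big(1,\frac Dm\Big)&\le12c_2\log\Big(1+y\min\Big(1,\frac mt\Big)\Big)\\
&\le24c_2\log\Big(1+l\min\Big(1,\frac mD\Big)\Big).
\end{align*}
This implies \eqref{C2} when $c_2\le\delta/24$.

For each class, \eqref{concl} thus holds with $D=c_2\max(\sqrt p,t)$. Since $\Psi\le\sqrt p+t$, the theorem follows on replacing $\eps$ by $\eps/3$.
\end{proof}

\section{Testing equivalence among the laboratories}

We now construct a test that attains the lower bound. To separate the intercepts from the slopes, let
\[
R_0=Rg/|g|,\qquad R_1=RV,\qquad T_1=V^TT .
\]
Write $V^T\xi=|V^T\xi|\,u$ with a unit vector $u\in\mathbb R^d$, and put
\[
b=|V^T\xi|\,\beta,\qquad h=\Pi b,\qquad \gamma=\one^Tb/\sqrt p .
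\]
Given $\xi$, the statistics $R_0$, $R_1$ and $T_1$ are independent, $R_1$ has mean $hu^T$, and $T_1\sim N_d(\gamma u,I)$. Let $D_0=|\E_\theta(R_0\mid\xi)|^2$ and $D_1=|h|^2$. Then
\begin{equation}\label{split}
D_0+D_1=|\Pi(\alpha g^T+\beta\xi^T)|^2,
\end{equation}
and both terms vanish under $H_0$. Our first three statistics are
\[
Q_1=|R_0|^2+\frac{|R_1T_1|^2}{|T_1|^2},\qquad Q_2=|R_1|^2,\qquad Q_3=|T_1|^2 .
\]

The statistic $Q_1$ regresses each laboratory on the consensus. It is the statistic of \cite{mandel} with known variances and with the intercepts included. By conditioning on $T_1$, its null distribution is exactly $\chi^2_{2(p-1)}$. The null distribution of $Q_2$ is $\chi^2_{(p-1)d}$. Let $\phi_1$ and $\phi_2$ be the corresponding tests of level $\eps$.

The third test rejects when the consensus varies too little. Put $\kappa_0=\min(\kappa,1)$. We call $\phi_3$ \emph{active} if $d\kappa_0^2\ge64K/\eps$, and in that case it rejects when $Q_3\le d(1+\kappa_0/2)$. Otherwise $\phi_3=0$.

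\begin{lemma}\label{simple}
The test $\phi_3$ has level at most $\eps$ on $H_0\cap\{S(\mu)\ge\Lambda\}$. For all sufficiently large constants $C_2$, each of the following tests rejects with probability at least $1-3\eps$, conditionally on $\xi$:
\begin{itemize}
\item[(i)] $\phi_1$, if $D_0+D_1\min(1,\gamma^2/m)\ge C_2\sqrt p$;
\item[(ii)] $\phi_2$, if $D_1\ge C_2\sqrt{mp}$;
\item[(iii)] $\phi_3$, if it is active and $\gamma^2\le d\kappa_0/4$.
\end{itemize}
\end{lemma}

\begin{proof}
Under $H_0$, the vector $T_1$ is normal with mean $\sqrt p\,V^T\nu$, and the eigenvalues of its covariance matrix lie in $[1+p\tau^2,1+Kp\tau^2]$. Hence $\E Q_3=d(1+\kappa')$ with $\kappa'\ge\kappa$, and
\[
\mathrm{Var}\,Q_3\le4(1+Kp\tau^2)\,\E Q_3\le4Kd(1+\kappa')^2 .
\]
By Chebyshev's inequality, an active $\phi_3$ has level at most
\[
16K(1+1/\kappa')^2/d\le64K/(d\kappa_0^2)\le\eps .
\]

Now fix $\xi$. Given $T_1$, the statistic $Q_1$ is noncentral chi-squared with noncentrality $D_0+D_1\langle u,T_1\rangle^2/|T_1|^2$. By Lemma \ref{gauss}(a) and Markov's inequality, with probability at least $1-2\eps$,
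\[
\frac{\langle u,T_1\rangle^2}{|T_1|^2}\ge c\,\frac{1+\gamma^2}{d+\gamma^2}\ge\frac c2\min\Big(1,\frac{\gamma^2}m\Big).
\]
So (i) follows from Lemma \ref{gauss}(b). The same lemma gives (ii), as $Q_2$ has noncentrality $D_1$. In case (iii), $Q_3$ has mean at most $d(1+\kappa_0/4)$ and variance $2d+4\gamma^2\le3d$. Thus $\phi_3$ accepts with probability at most $48/(d\kappa_0^2)\le\eps$.
\end{proof}

The fourth test looks for a disagreement that is concentrated on few laboratories. As in \cite{kotekal}, we first make the errors independent by setting $\tilde R=R_1+\one W^T/\sqrt p$, with an auxiliary $W\sim N_d(0,I)$. Given $\xi$, the matrix $\tilde R-hu^T$ has independent standard normal entries.

By the usual volume argument, the unit sphere of $\mathbb R^q$ contains a set of at most $3^q$ points such that every unit vector is within distance one of some point of the set. The inner product with that point is then at least $1/2$. Let $\mathcal N$ be such a set in $\mathbb R^d$. Let $k_*=\lceil m_*/\log p\rceil\le p$, and let $\mathcal N_*$ be the union of such sets over all coordinate subspaces of $\mathbb R^p$ of dimension $k_*$. Put $\lambda=\sqrt{2\log m}$ and $f(x)=(|x|-\lambda)_+^2$, and let $\bar f$ be the mean of $f$ under the standard normal distribution. We define
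\[
Q_4=\begin{cases}
\displaystyle\max_{a\in\mathcal N}\sum_{i=1}^p\big\{f((\tilde Ra)_i)-\bar f\big\},& m\le m_*,\\[8pt]
\displaystyle\max_{a\in\mathcal N_*}|\tilde R^Ta|^2-d,& m>m_* .
\end{cases}
\]
The first line is a variant of the thresholded statistics of \cite{collier} and \cite{liu}; maxima of such statistics are also used by \cite{knight}. The second line is a discretized sparse eigenvalue (\cite{berthet}). The null distribution of $Q_4$ does not depend on $\theta$, and $\phi_4$ rejects when $Q_4$ exceeds its $1-\eps$ quantile.

\begin{lemma}\label{scan}
For all sufficiently large constants $C_2$, the test $\phi_4$ rejects with probability at least $1-3\eps$, conditionally on $\xi$, if $D_1\ge C_2\psi_+$ and one of the following holds:
\begin{itemize}
\item[(iv)] $m\le m_*$ and $16\lambda|h|_1\le D_1$;
\item[(v)] $m>m_*$ and $2|h|_1^2\le k_*D_1$.
\end{itemize}
\end{lemma}
\begin{proof} See Appendix A.3.\end{proof}

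For positive slopes, $|h|_1\le2|b|_1=2\sqrt p\,\gamma$. So when the consensus is too weak for $\phi_1$, the vector $h$ has a small $\ell_1$ norm, which is what $\phi_4$ needs. In the next theorem, $\Psi^\circ$ denotes the expression \eqref{rate} with $\psi_+$ replaced by $\sqrt{mp}$.

\begin{theorem}\label{upper}
Under the assumptions of Theorem \ref{lower}, there is $C=C(\eps,K)$ such that $\mathcal R(C\Psi)\le\eps$. The bound is attained by $\max(\phi_1,\phi_2,\phi_3,\phi_4)$, with individual levels $\eps/8$, after the reduction of Section 2. This test does not depend on $\B$. Without $\phi_4$, the same holds with $\Psi^\circ$ in place of $\Psi$.
\end{theorem}

\begin{proof}
We use individual levels $\eps$ and show that the risk is at most $8\eps$. The combined level is at most $4\eps$. Let $C_3$ be large compared with $C_2$, and let $\Delta^2(\theta)\ge C\Psi$ with $C$ larger still. By \eqref{split} and Lemma \ref{gauss}(a), we have $D_0+D_1\ge2C_3\Psi$ with probability at least $1-\eps$. It suffices to show that one of (i)--(v) applies to every such $\xi$.

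Suppose that (i) does not apply. Since $\Psi\ge\sqrt p$, we must have $D_1\ge C_3\Psi$ and
\begin{equation}\label{weak}
\gamma^2<C_2m\sqrt p/D_1 .
\end{equation}
We distinguish cases according to the term that attains the minimum in \eqref{rate}.

If $\Psi=\sqrt{mp}$, then (ii) applies.

If $\Psi=(1+1/\kappa)\sqrt p$, then $D_1\ge C_3\sqrt p/\kappa_0$. By \eqref{weak}, $\gamma^2\le C_2m\kappa_0/C_3\le d\kappa_0/4$, so (iii) applies if $\phi_3$ is active. If it is not active, then $m\le128K/(\eps\kappa_0^2)$, and (ii) applies.

If $\Psi=\sqrt p+\sqrt{mL}\,p^{1/4}$ and $\beta\in\B_L$, then
\[
D_1\le|b|^2\le|b|_1\max_ib_i\le L|b|_1^2/p=L\gamma^2 .
\]
With \eqref{weak} this gives $D_1^2<C_2mL\sqrt p$, which contradicts $D_1\ge C_3\Psi$.

Finally, let $\Psi=\psi_+$, with positive slopes. Then $|h|_1^2\le4p\gamma^2\le4C_2mp^{3/2}/D_1$. For $m\le m_*$ we get
\[
\lambda^2|h|_1^2\le8C_2\psi_+^3/D_1\le8C_2D_1^2/C_3^3,
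\]
so (iv) applies. For $m>m_*$ we use $p^{3/2}/k_*\le m_*$ to get
\[
|h|_1^2/k_*\le4C_2\psi_+^2/D_1\le4C_2D_1/C_3^2,
\]
so (v) applies. Only this last case uses $\phi_4$, which proves the assertion about $\Psi^\circ$.
\end{proof}

Theorems \ref{lower} and \ref{upper} have the following consequences, under the same assumptions.

\begin{corollary}\label{nominal}
Along a sequence of designs with fixed $K$, the detection limit is of order $\sqrt p$ if and only if $\min\{1/\kappa,\ m,\ mL/\sqrt p\}$ stays bounded. For $\B_\pm$ the last term is omitted.
\end{corollary}

\begin{proof}
This follows from \eqref{rate}, because $m^{1/3}/2\le\psi_+/\sqrt p\le\sqrt m$. For $m>m_*$, the left inequality holds since $mm_*/p\ge mp^{-1/4}\ge m^{2/3}$.
\end{proof}

\begin{corollary}\label{mandel}
For fixed $2\le L<\infty$, the detection limit over $\B_L$ is of order
\[
\min\{(1+1/\kappa)\sqrt p,\ \sqrt p+\sqrt m\,p^{1/4}\},
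\]
and $\phi_1$ alone attains it. Here the constants also depend on $L$.
\end{corollary}

\begin{proof}
By Lemma \ref{psi}(a) and the definition of $\psi_+$, we have $\psi_+^2\ge\max(p,m\sqrt p/2)$. This gives the order. All slopes are at least $1/L$, so $\E_\theta\gamma^2\ge d\kappa/L^2$. By Lemma \ref{gauss}(a), $\gamma^2\ge c\,m\kappa/L^2$ with probability at least $1-\eps$. We also have $\gamma^2\ge D_1/L$. One of these two bounds contradicts \eqref{weak} when $D_1$ is a large multiple of the stated order, so (i) applies.
\end{proof}

\section{Statistics of low degree}

The statistics $Q_1$, $Q_2$ and $Q_3$ are easy to compute, whereas $Q_4$ is a maximum over an exponentially large set. We say that a statistic has \emph{degree $r$} if it is a polynomial of degree at most $r$ in the residuals $R$ whose coefficients are arbitrary measurable functions of the consensus $T$. The first three statistics have degree two. Using the Hermite expansion method surveyed by \cite{kunisky}, we show that statistics of bounded degree do not separate the hypotheses below the order $\Psi^\circ$.

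\begin{theorem}\label{degree}
Let the design be balanced and satisfy \eqref{A}, with $m\ge2$ and $p\ge3$. Let $2\le L\le\infty$, and let $r\ge1$ be an integer. There are $c=c(\eps,K)>0$ and priors $\pi_0$ on $H_0$ and $\pi_1$ on $\{\beta\in\B_L\}$ such that
\[
\pi_0[S(\mu)\ge\Lambda]\ge1-\eps,\qquad\pi_1[S(\mu)\ge\Lambda,\ \Delta^2(\theta)\ge c\Psi^\circ/r]\ge1-\eps,
\]
and every statistic $F\in L^2(\PP_0)$ of degree $r$ satisfies
\[
|\E_1F-\E_0F|\le\eps\sqrt{\mathrm{Var}_0F}.
\]
\end{theorem}

\begin{proof}
Let $\delta$ be small. Consider the two choices for $\B_L$ in the proof of Theorem \ref{lower}, with $\psi_+$ replaced by $\sqrt{mp}$, and take the one with the larger $D$. Apart from the verification of \eqref{C2}, which we no longer need, that proof used only $\psi_+\le\sqrt{mp}$. Now replace $\eta$ by $\eta/\sqrt r$. We obtain $\beta\in\B_L$, $v\ge C_1\kappa$ and
\[
D\ge\frac{c_2\Psi^\circ}{2r},\qquad \rho D\le\frac{\delta\sqrt p}r,\qquad D\le\frac{\delta\sqrt{mp}}r .
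\]
Lemma \ref{support} gives the assertions about the priors.

Choose orthonormal coordinates on the space of matrices with zero column sums, and let $\mathrm{He}_a$ be the orthonormal Hermite polynomial with multi-index $a$. We may write $F=\sum_{|a|_1\le r}F_a(T)\,\mathrm{He}_a(R)$, where $\sum_{a\ne0}\E F_a(T)^2\le\mathrm{Var}_0F$. The consensus has the same distribution under $\PP_0$ and $\PP_1$, and $\E_1[\mathrm{He}_a(R)\mid T]=\E[H^a\mid T]/\sqrt{a!}$. By the Cauchy--Schwarz inequality and the multinomial theorem,
\begin{equation}\label{herm}
(\E_1F-\E_0F)^2\le\mathrm{Var}_0F\,\sum_{s=1}^r\frac{\E\langle H,H'\rangle^s}{s!}.
\end{equation}
Bernstein's inequality (\cite{blm}, Chapter 2) gives the following bounds for the $L^s$ norms, with an absolute constant $C$:
\[
\|U\|_s\le Cs\big(\sqrt{k/l}+1\big),\qquad\|\langle\zeta,\zeta'\rangle\|_s\le m\rho+Cs\sqrt m .
\]
By \eqref{kl}, \eqref{overlap} and independence,
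\[
\|\langle H,H'\rangle\|_s\le Cs^2\frac D{\sqrt p}\Big(\rho+\frac1{\sqrt m}\Big)\le\frac{2C\delta s^2}r .
\]
As $s!\ge(s/e)^s$ and $s\le r$, the sum in \eqref{herm} is at most $\sum_{s\ge1}(2Ce\delta)^s$. This is at most $\eps^2$ for small $\delta$.
\end{proof}

The rate $\Psi^\circ$ is the same for $\B_\infty$ as for $\B_\pm$. In this sense, statistics of bounded degree cannot exploit positivity alone.

\section{Application}

We first consider the simulation study of \cite{aoki}, which has $m=p=5$. Its designs are balanced and satisfy \eqref{A} with $K=5.4$ and $p\tau^2>1.8$. They lie in the region $\kappa\ge1$, where $\Psi$ is of order $\sqrt p$ and would remain so with any number of comparable levels or laboratories. In these designs $Q_1$ has exactly the $\chi^2_8$ null distribution. For comparison, the sizes reported there for the Wald test at the nominal level $5\%$ go up to $0.126$.

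In their engine power data, the quantity $\sigma^2_{x_j}\sum_in_i/\sigma^2_{ij}$, which corresponds to $p\tau^2$, is about $360$ at the first level and $350$ at the last. This program also belongs to the region $\kappa\ge1$. However, the precisions of its laboratories differ by a factor above one hundred, so our constants do not give a numerical power guarantee for it.

The situation changes when the item is very stable and nothing is known about the spread of the levels. Table \ref{tab} gives the limits for a square design of this kind. All of them exceed $\sqrt p$ by a power of $p$, so no correction of the Wald statistic or of its critical value can achieve that order uniformly.

\begin{table}[ht]
\centering
\caption{Orders of the detection limits for $m=p$ and $\kappa\le m^{-1/2}$.}\label{tab}
\begin{tabular}{lcc}
\hline
Slopes & All tests ($\Psi$) & Bounded degree ($\Psi^\circ$)\\
\hline
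Positive, within a fixed ratio & $p^{3/4}$ & $p^{3/4}$\\
Positive & $p^{7/8}(\log p)^{1/4}$ & $p$\\
Unrestricted & $p$ & $p$\\
\hline
\end{tabular}
\end{table}

\section{Discussion}

In this work we determined, under \eqref{A}, the order of the smallest disagreement among laboratories that can be detected in the ultrastructural model. \cite{aoki} observed that the means $\mu_{x_j}$ cannot be estimated consistently, and that with many replicas this does not affect inference on the biases. Corollary \ref{nominal} says exactly when ignorance of the true values costs only a constant factor in the detection limit. At the other extreme, with unrestricted slopes and $\kappa\le m^{-1/2}$, the limit is $\sqrt{mp}$. A chi-squared test that ignores the straight lines altogether already attains that order.

The variances $\sigma^2_{x_j}$ from the stability study enter \eqref{rate} only through $\kappa$, where they play the same role as prior knowledge that the levels are well separated. When the slopes are positive and within a fixed ratio, regression on the consensus is optimal in order (Corollary \ref{mandel}). The rate $\psi_+$ matters when $\kappa$ is small and some instruments may respond far more strongly than the others.

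The results have some limitations. They concern the joint hypothesis of equivalence, with independent normal errors and known variances, and not the test for a single laboratory. The constants are not sharp and depend on $K$. Finally, Theorem \ref{degree} is a statement about a class of statistics. It suggests that no polynomial time test attains $\psi_+$ in general, but it does not prove this.

\section*{Appendix A - Auxiliary computations}

\subsection*{A.1: Proof of Lemma \ref{gauss}}

We may assume that $M=\E|G|^2>0$. After a rotation, $G$ has independent coordinates $G_j\sim N(a_j,\sigma_j^2)$. Using $e^{-x}\le(1+2x)^{-1/2}$ for $x\ge0$, we have for $s>0$
\[
\E e^{-sG_j^2}=(1+2s\sigma_j^2)^{-1/2}\exp\Big(-\frac{sa_j^2}{1+2s\sigma_j^2}\Big)\le\big(1+2s(\sigma_j^2+a_j^2)\big)^{-1/2}.
\]
Hence $\E e^{-s|G|^2}\le(2sM)^{-1/2}$. Markov's inequality with $s=1/(2xM)$ gives $\PP[|G|^2\le xM]\le\sqrt{ex}$, which proves (a).

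A chi-squared variable with $q$ degrees of freedom and noncentrality $a$ has mean $q+a$ and variance $2q+4a$. Part (b) follows by applying Chebyshev's inequality under both hypotheses. \qed

\subsection*{A.2: Proof of Lemma \ref{psi}}

The bound $\psi_+\ge\sqrt p$ follows from $m\log m\ge1$ and $m_*\ge\sqrt p$. The bound $\psi_+\le\sqrt{mp}$ follows from $\log x\le\sqrt x$, applied to $x=m$ or $x=p$. The function $x^2/\log x$ increases on $[2,\infty)$. So for $m\le m_*$,
\[
\frac{m^3}{\psi_+^3}=\frac{m^2}{p^{3/2}\log m}\le\frac{\log p}{\log m_*}\le\frac43 .
\]
This proves (a).

For (b), suppose first that $t\ge m$. Then $m\le m_*$, since otherwise $\psi_+<m$. We have to show that
\[
\frac{t^3}{mp^{3/2}\log(1+t/\sqrt p)}\le4 .
\]
The left side increases with $t$. At $t=\psi_+$ it equals $\log m/\log(1+(m\log m)^{1/3})$, which is at most $3$ because $1+m\log m\ge m$.

Suppose now that $t<m$. We have to show that
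\[
\frac{y^2}{\sqrt p\,\log(1+y)}\le4 .
\]
Here $t^2\le mm_*$: this follows from $t<m$ if $m\le m_*$, and from $t\le\psi_+$ otherwise. Hence $y\le p^{1/4}\sqrt{\log p}$. The left side increases with $y$, and at this endpoint it is at most $\log p/\log p^{1/4}=4$. \qed

\subsection*{A.3: Proof of Lemma \ref{scan}}

\emph{Case (iv).} Let $G\sim N(0,1)$, with density $\varphi$. For $x\ge0$ we have $\varphi(x+\lambda)\le e^{-\lambda^2/2}\varphi(x)=\varphi(x)/m$. Consequently $\bar f\le1$ and $\E f(G)^2\le3/m$, and for $0<s\le1/4$,
\[
\E\big[e^{sf(G)}-1-sf(G)\big]\le\frac{(1-2s)^{-1/2}-1-s}m\le\frac{3s^2}m .
\]
So $\E e^{s(f(G)-\bar f)}\le e^{3s^2/m}$, and under $H_0$,
\[
\PP[Q_4>x]\le3^d\exp(3ps^2/m-sx).
\]
Take $s=\min(1/4,m/\sqrt p)$. The critical value is then at most
\[
\frac{5m+\log(1/\eps)}s\le C(m+\sqrt p)\le3C\psi_+,
\]
by Lemma \ref{psi}(a).

Under the alternative, let $J=\{i:|h_i|\ge8\lambda\}$, let $n_J$ be its cardinality, and let $N^2=\sum_{i\in J}h_i^2$. The other coordinates contribute at most $8\lambda|h|_1\le D_1/2$ to $|h|^2$. Since $\lambda\ge1$, we obtain
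\[
N^2\ge D_1/2,\qquad\sqrt{n_J}\le\lambda\sqrt{n_J}\le N/8 .
\]
Choose $a\in\mathcal N$ with $\langle a,u\rangle\ge1/2$, and write $\tilde Ra=\langle a,u\rangle h+G'$ with $G'\sim N_p(0,I)$. By Chebyshev's inequality, the restriction of $G'$ to $J$ has norm at most $\sqrt{n_J}+C$ with probability at least $1-\eps$. On this event, the triangle inequality gives
\[
\Big(\sum_{i\in J}f((\tilde Ra)_i)\Big)^{1/2}\ge\frac N2-\lambda\sqrt{n_J}-\sqrt{n_J}-C\ge\frac N4-C\ge\frac N5,
\]
if $C_2$ is large. The centered sum over $J$ is therefore at least $N^2/25-N^2/64\ge D_1/100$.

The absolute value of a shifted standard normal variable is stochastically larger than that of a centered one. So the centered sum over $i\notin J$ dominates stochastically a variable with mean zero and variance at most $3p/m$. It is at least $-C\sqrt p$ with probability at least $1-\eps$. Thus $Q_4\ge D_1/100-C\sqrt p$ with probability at least $1-2\eps$, and this exceeds the critical value when $C_2$ is large.

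\emph{Case (v).} We have $k_*\le2m_*/\log p$, so $\mathcal N_*$ has at most $(3p)^{k_*}\le e^{4m_*}$ points. Lemma 1 of \cite{laurent} gives
\[
\PP\big[\chi^2_d-d\ge2\sqrt{dx}+2x\big]\le e^{-x},\qquad x>0 .
\]
Taking $x=4m_*+\log(1/\eps)$, we see that the critical value is at most $C\sqrt{mm_*}=C\psi_+$.

Under the alternative, every coordinate of $h$ outside the $k_*$ largest in absolute value is at most $|h|_1/k_*$ in absolute value. These coordinates contribute at most $|h|_1^2/k_*\le D_1/2$ to $|h|^2$. Hence some $a\in\mathcal N_*$ satisfies $\langle a,h\rangle^2\ge D_1/8$. For this $a$, the variable $|\tilde R^Ta|^2$ is chi-squared with $d$ degrees of freedom and noncentrality at least $D_1/8$. Since $D_1\ge C_2\psi_+\ge C_2\sqrt d$, Chebyshev's inequality gives $Q_4\ge D_1/16$ with probability at least $1-\eps$. This exceeds the critical value when $C_2$ is large. \qed

\end{document}
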